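# k-Jump Algorithms under l-Diversity: an Exact Characterization of Their Joint Data Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A disclosure algorithm for micro-data should remain safe when the adversary knows how it works. Liu, Wang, Zhang and Zhu introduced a large family of such algorithms, the k-jump algorithms, and showed that two members generally have incomparable data utility. In this paper, we determine the joint behavior of the whole family. We work with l-diversity in its ratio form, for any integer l ≥ 2. Generalization functions may be arbitrary partitions, and utility is the position of the released function in the given sequence. First, we prove that an assignment of outputs to k-jump algorithms occurs on a single table, under some sequence of functions, if and only if it satisfies three simple conditions. Second, for any two inequivalent algorithms, we construct a sequence under which the first releases data and the second releases nothing on all but an arbitrarily small fraction of the tables over a sufficiently large sensitive domain. Finally, we prove that comparing two distinct fixed jump distances on a given table and sequence is PSPACE-complete.

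## 1 Introduction

A publisher of personal records commonly divides the individuals into groups and reveals only the sensitive values that occur in each group. The release is *l-diverse* if no individual can be linked to a value with probability above $1/l$ [9]. To retain utility, the publisher tries several groupings in order of preference. However, an adversary who knows this order also learns that the earlier groupings were not used [11, 14].

Table 1 gives an example with $l=2$. Patients A and B have flu, and patients C to F have four other, distinct conditions.

| Function | Groups |
|---|---|
| $g_1$ | {A, B, C}, {D, E, F} |
| $g_2$ | {A, B, C, D}, {E, F} |
| $g_3$ | {A, B, C, D, E, F} |

*Table 1: Three Generalization Functions on Six Patients*

The function $g_1$ violates 2-diversity, while $g_2$ appears to satisfy it. Yet an adversary who sees $g_2$ knows that $g_1$ failed. Both cases of flu must then lie in {A, B, C}, so each of these patients has flu with probability $2/3$. A safe algorithm has to reject $g_2$.

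Under the *k-jump strategy* of Liu, Wang, Zhang and Zhu [8], such a rejection makes the algorithm advance by $k$ positions. With $k=2$, nothing is released. With $k=1$, every rearrangement of the table that fails $g_1$ arrives at $g_3$, where each patient has flu with probability $1/3$, so $g_3$ is released. In general the distance may vary with the position, and an algorithm is specified by a jump vector.

The main result of [8] (Theorems 2–4) is that each of two k-jump algorithms is generally better than the other in some case. This leaves open what happens with more than two algorithms, how large the difference can be, and whether it is confined to exceptional tables. We answer these questions for l-diversity, for every $l\ge2$, with arbitrary partitions allowed as generalization functions.

1. We characterize exactly which outputs the algorithms can produce simultaneously on one table (Theorem 1). With $n$ functions there are exactly $(n-1)!$ inequivalent algorithms. Under one fixed sequence, every subset of them is, for some table, precisely the set that releases anything. We also obtain the exact criterion for incomparability and the largest possible gap for each pair.
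2. We show that a suitable sequence attains this largest gap with probability $1-\varepsilon$, when the sensitive values are independent and identically distributed and no value is too likely (Theorem 2). Average-case utility was left as a future direction in [8].
3. We prove that deciding whether a fixed jump distance beats a larger fixed one, on a given table and sequence, is PSPACE-complete (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes.

## 2 Related Work

### 2.1 Disclosure with Publicly Known Algorithms

Inference from knowledge of the algorithm was identified by Wong *et al.* [11], as the minimality attack, and by Zhang *et al.* [14]. Cormode *et al.* [3] bound its effect on several classes of algorithms. Xiao *et al.* [12] give polynomial-time algorithms that ensure l-diversity against such adversaries. Those algorithms form their own groups, whereas k-jump algorithms select from a prescribed sequence.

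### 2.2 Comparisons of Data Utility

Zhang *et al.* [15] showed that the inclusive and exclusive strategies have incomparable utility. The k-jump strategy generalizes these two. It appeared in [7], was extended in [8], and is the subject of a chapter of [6]. To our knowledge, [8] contains the strongest earlier comparison. It gives tables for constant jump distances. For general vectors, it describes the required evaluation paths without constructing tables that follow them.

We use several ideas from [8]. These are the facts that no jump occurs at the first function, that extra records can put the functions in order of utility, and that two algorithms can be separated either by skipping a function or by changing its disclosure set. The rejections in our constructions are deliberately arranged inferences of the kind found in [11, 14].

### 2.3 Computational Complexity

Finding an optimal l-diverse generalization is NP-hard [2, 13], as is finding an optimal safe one when the algorithm is public [14]. Those results concern the search for a good grouping. For running a k-jump algorithm on given functions, [8, Section 6] states an upper bound of $O((\mathit{max}_p)^{n/k})$ on both time and storage, where $\mathit{max}_p$ is the largest size of a permutation set. We know of no earlier hardness result for that task.

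## 3 The Model

Section 3.1 restates the model of [8], and Section 3.2 proves three elementary lemmas.

### 3.1 Tables and k-Jump Algorithms

Throughout, $l\ge2$ and $n\ge2$ are integers. A *table* $t$ assigns a sensitive value $t(u)$ to each individual $u$ of a finite set. A *generalization function* is given by a partition of the individuals into groups, and it reveals the multiset of values in each group. We identify a sequence of functions with its partitions $P_1,\dots,P_n$, and call the indices *stages*. Every such sequence can be obtained by attribute suppression: let the $i$-th quasi-identifier attribute name the group in $P_i$, and suppress the other attributes at stage $i$.

The *permutation set* $per_i(t)$ consists of the tables that have the same multiset as $t$ in every group of $P_i$. In a uniformly random member of $per_i(t)$, the groups are arranged independently and uniformly.

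A nonempty set of tables is *diverse* if, for every individual $u$ and value $v$, at most a fraction $1/l$ of its tables assign $v$ to $u$. The constructions of [8] use this property with $l=2$. A table *passes* stage $i$ if $per_i(t)$ is diverse, and *fails* it otherwise. Passing means that no value occurs more than $|G|/l$ times in any group $G$ of $P_i$.

**Definition 1 (k-Jump Algorithm [8]).** A *jump vector* $k$ consists of $n$ positive integers. Every table *visits* stage 1. The *disclosure set* $ds_i^k(t)$ is the set of tables in $per_i(t)$ that visit stage $i$. A table $t$ that visits stage $i$ is treated as follows.

- If $t$ fails, it moves to stage $i+1$.
- If $t$ passes and $ds_i^k(t)$ is diverse, it is *released* at stage $i$.
- Otherwise it is *rejected* and moves to stage $i+k[i]$.

We write $out_k(t)$ for the stage of release. If $t$ moves beyond stage $n$, nothing is released and $out_k(t)=n+1$. *Distance* $d$ refers to the vector $(d,\dots,d)$.

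As in [8], a smaller output means better utility. Our sequences also respect a concrete utility measure. We call a sequence *sorted* if the discernibility cost $\sum_{G\in P_i}|G|^2$ of [1] is strictly increasing in $i$.

### 3.2 Basic Properties

**Lemma 1.** *(a) A table that passes stage 1 is released there. (b) If a set $C$ of individuals lies within one group of each of $P_1,\dots,P_i$, then $ds_i^k(t)$ is invariant under permuting the values within $C$.*

*Proof.* Part (a) holds because $ds_1^k(t)=per_1(t)$. For (b), the treatment of a table at stages $1,\dots,i$ depends only on its permutation sets at those stages. Permuting within $C$ does not change them. □

**Definition 2 (Equivalence).** We write $k\sim_i k'$ if
$$\min(j+k[j],\,i+1)=\min(j+k'[j],\,i+1)\quad\text{for all }2\le j<i.$$
Two vectors are *equivalent* if $k\sim_n k'$. Otherwise, their *separation stage* is the least $i$ with $k\not\sim_i k'$.

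**Lemma 2.** *If $k\sim_i k'$, then at each stage $j\le i$ the two algorithms have the same visiting tables and release the same tables.*

*Proof.* We use induction on $j$. At each earlier stage, the same visitors fail and the same visitors are rejected. No table is rejected at stage 1. A jump from a stage in $[2,j-1]$ lands on $j$ under $k$ exactly when it does under $k'$. Hence the visitors of $j$ agree, and so do the disclosure sets. □

The next lemma allows us to ignore sorting during a construction.

**Lemma 3.** *Given partitions $P_1,\dots,P_n$ of $N_0$ individuals, add $n$ blocks $W_1,\dots,W_n$ of $N_0$ new individuals each. Extend $P_j$ by the groups $W_1\cup\dots\cup W_j,\ W_{j+1},\dots,W_n$. The new sequence is sorted. If no value occurs more than $N_0/l$ times on the new individuals, then every output equals the output on the original individuals.*

*Proof.* From stage $j$ to $j+1$, the cost of the new groups grows by $2jN_0^2$. The cost of the old groups falls by at most $N_0^2$.

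Permutation sets preserve the multiset on the new individuals, so the new groups never cause a failure. By induction on the stage, each disclosure set is the product of the original disclosure set and a diverse permutation set on the new individuals. It is therefore diverse exactly when the original one is. □

## 4 Data Utility of the Whole Family

Section 4.1 states the characterization. Sections 4.2 and 4.3 prove it, and Section 4.4 derives its consequences.

### 4.1 The Characterization

Let $F$ be a finite nonempty set of jump vectors. The *profile* of a table $t$ is the function $k\mapsto out_k(t)$ on $F$. For $A\subseteq[1,n]$, the *$A$-walk* of $k$ starts at 1 and moves from $j$ to $j+k[j]$ if $j\in A$, and to $j+1$ otherwise.

**Definition 3 (Admissible Function).** A function $f:F\to[1,n+1]$ is *admissible* if there is a set $A\subseteq[1,n]$ such that, for all $k,k'\in F$:

- (A1) If $1\in A$, then $f(k)=1$.
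- (A2) If $f(k)\le n$, then $f(k)$ lies in $A$ and on the $A$-walk of $k$.
- (A3) If $f(k)=i\le n$ and $k\sim_i k'$, then $f(k')=i$.

**Theorem 1.** *Let $l\ge2$ and $n\ge2$, and let $F$ be a finite nonempty set of jump vectors.*

1. *Under every sequence of $n$ partitions, every profile is admissible.*
2. *There is one sorted sequence of $n$ partitions, on a number of individuals polynomial in $n$, $l$ and $|F|$, under which every admissible function is the profile of some table.*

For part 1, take $A$ to be the set of stages that the table passes. Then (A1) is Lemma 1(a), (A2) follows from Definition 1, and (A3) follows from Lemma 2. This argument works for any privacy property. Part 2 thus says that l-diversity already exhibits every profile that any privacy property can.

For part 2, we build a table $t_0$ whose permutation set at stage $i$ contains several equally large families of tables. Whether a family visits stage $i$ answers one question about the jump vector. We then place certain values at a frequency just below $1/l$, so that each crosses the limit for exactly one combination of answers.

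### 4.2 The Construction

Set
$$s=2(|F|+1),\qquad b=ls-1,\qquad Q=2ln^2+1,\qquad h=4Q,\qquad M=lh+1.$$

**Sensors.** Each *level* $i\in[2,n]$ has its own set of labels, called sensors. There are $Q$ *constant sensors*, and two *probes* of each type $(j,m)$ with $2\le j\le m<i$. A level has at most $n^2$ probes, so it has fewer than $2Q$ sensors.

Let $S_i(k)$ be the set of level-$i$ probes whose type satisfies $m<j+k[j]\le i$. It contains $2k[j]$ probes with first index $j$ if $j+k[j]\le i$, and none otherwise. Hence
$$S_i(k)=S_i(k')\iff k\sim_i k'. \tag{1}$$
Since probes come in pairs, $|S_i(k)|$ and $|S_i(k)\triangle S_i(k')|$ are even. For $k\in F$, let $X_{i,k}$ consist of $S_i(k)$ together with any $(Q+1-|S_i(k)|)/2$ constant sensors of level $i$.

**Individuals.** A *pool* is a set of $M$ individuals, and a *box* is a set of $b$ individuals. Pools are pairwise disjoint, and so are boxes.

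- Level $i$ has one *common pool*, and two pools $G_{i,k}$ and $G'_{i,k}$ for each $k\in F$.
- Each sensor $\tau$ of level $i$ owns four boxes $B_\tau,Z_\tau,Z'_\tau,Z''_\tau$. The box $B_\tau$ contains two members of the common pool of level $i$. For each $k\in F$, it also contains two members of $G_{i,k}$ if $\tau\in X_{i,k}$, and two members of $G'_{i,k}$ otherwise. These $s$ individuals are the *slots* of $\tau$.
- Each stage $j$ has a *switch box* $Y_j$.

Boxes meet pools only in slots. A pool supplies fewer than $4Q=h$ slots, so at least $h+2$ of its members are not slots.

The pools and boxes form the *core*. Its size $K$ exceeds $M$ and $b$, and is polynomial in $n$, $l$ and $|F|$. We add a *reserve* of $K^6$ further individuals and put $\eta=K^{-4}$.

**Partitions.** The *small groups* of $P_e$ are the box $Y_e$, the pools of level $e$, and the groups in Table 2 for every sensor of level greater than $e$. All remaining individuals form one *large group*.

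| Sensor $\tau$ of level greater than $e$ | Small groups at stage $e$ |
|---|---|
| probe of type $(j,m)$ with $e=j$ | $B_\tau\cup Z_\tau,\quad Z'_\tau,\quad Z''_\tau$ |
| probe of type $(j,m)$ with $e=m>j$ | $B_\tau\cup Z'_\tau\cup Z''_\tau$ |
| all other cases | $B_\tau,\quad Z'_\tau,\quad Z''_\tau$ |

*Table 2: The Groups Contributed by a Sensor*

The partitions depend only on $n$, $l$ and $F$. The small groups of $P_1$ are single boxes, and no box $Z_\tau$ is among them.

**The table.** Let $f$ be admissible, with set $A$. Define $t_0$ as follows.

- Each pool of level $i$ holds two copies of a *signal* value $\sigma_i$.
- For each level $i$ and each $k\in F$, there are $h$ copies of a value $\alpha_{i,k}$. They lie in $G_{i,k}$ if $f(k)\ne i$, and in the reserve otherwise.
- For each stage $j$, there are $s$ copies of a value $\beta_j$. They lie in $Y_j$ if $j\notin A$, and in the reserve otherwise.

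We call these copies *tokens*. There are at most $K$ tokens, and we place none of them on a slot. Every other individual holds a *fresh* value, which occurs only once. All tables in Sections 4.2 and 4.3 are rearrangements of $t_0$.

Fresh values and large groups never cause a failure. A box is *full* if it holds at least $s$ copies of one value. Since $b=ls-1$, a box that is itself a group causes a failure exactly when it is full. As $h<M/l$, the table $t_0$ passes exactly the stages in $A$.

Consider a uniformly random member of any permutation set at stage $e$. A member of the large group holds a given value with probability at most $K^{-5}<1/M$. A *stray* is a token held by a core individual in the large group of $P_e$. Any $y$ given members of the large group all hold tokens with probability at most $K^{-5y}$. A union bound gives
$$\Pr[\text{there are at least }y\text{ strays}]\le\eta^y. \tag{2}$$

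### 4.3 The Disclosure Sets

Let $\tau$ be a sensor of level $i$. A *$\tau$-table* is a table in which all slots of $\tau$ hold $\sigma_i$, no box other than $B_\tau$ is full, and no core individual outside the level-$i$ pools holds a token.

**Lemma 4.** *Under a jump vector $k$, a $\tau$-table visits stage $i$ if and only if $\tau$ is constant or $\tau\in S_i(k)$.*

*Proof.* Let $t$ be a $\tau$-table and let $e<i$. Every small group of $P_e$ that does not contain $B_\tau$ holds fewer than $s$ copies of each value, and the level-$e$ pools hold no tokens. Therefore $t$ passes stage $e$ exactly when $B_\tau$ is merged with other boxes there. If $\tau$ is constant, $t$ fails every stage before $i$ and so visits $i$.

Now let $\tau$ have type $(j,m)$. Before stage $i$, the table passes only at $j$ and $m$. We show that $ds_j^k(t)$ is not diverse, and that $ds_m^k(t)$ is diverse if $m>j$.

Fix $e\in\{j,m\}$, let $t'$ be uniform in $per_e(t)$, and put $R=ds_e^k(t)$. Let $H$ be the group containing $B_\tau$. It holds $s$ signals and otherwise fresh values. The events that its boxes are full are disjoint, and each has probability
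$$\rho=\binom bs\Big/\binom{|H|}s\ \ge\ \Big(\frac{b-s+1}{3b}\Big)^s\ \ge\ 6^{-s}.$$

Let $\mathit{Bad}$ be the event that a box outside $H$ is full. A box inside another small group cannot be full. Each remaining box is covered by the large group and the level-$e$ pools, so it needs $s$ strays to become full. By (2),
$$\Pr[\mathit{Bad}]\le\eta^s\le6\eta\rho.$$
Every table in $R$ fails stage 1, so it has a full box other than $Z_\tau$.

*Case $e=j$.* Here $H=B_\tau\cup Z_\tau$. Let $E$ be the event that $B_\tau$ is full. This box is a group at every earlier stage, so $E\subseteq R\subseteq E\cup\mathit{Bad}$. For $u\in B_\tau$, since $6\eta<1/b$,
$$\Pr[t'(u)=\sigma_i\mid R]\ \ge\ \frac{s/b}{1+6\eta}\ >\ \frac{s}{b+1}=\frac1l.$$

*Case $e=m>j$.* Here $H=B_\tau\cup Z'_\tau\cup Z''_\tau$. Let $E$ be the event that one of these three boxes is full. Both $Z'_\tau$ and $Z''_\tau$ are groups at every earlier stage, so $\Pr[R]\ge2\rho$. Since $R\subseteq E\cup\mathit{Bad}$, for all $u$ and $v$ we have
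$$\Pr[t'(u)=v\mid R]\le\tfrac32\Pr[t'(u)=v\mid E]+3\eta. \tag{3}$$
There are three kinds of individuals.

1. Suppose $u\in H$. Given $E$, the signal has probability $s/(3b)$, and a fresh value has probability at most $1/(3b-s)\le s/(3b)$. As $ls\ge8$, the right side of (3) is at most $4/(7l)+3\eta<1/l$.
2. Suppose $u$ is in a level-$e$ pool or in the large group. Its value is independent of $E$, so the right side of (3) is at most $3/(2M)+3\eta<1/l$.
3. Otherwise, $u$ belongs to a box that lies within one group at every stage up to $e$. Its group at stage $e$ holds fewer than $s$ copies of $v$. By Lemma 1(b), the probability given $R$ is at most $(s-1)/b<1/l$.

Thus $R$ is diverse in this case.

It follows that $t$ visits $j$ and jumps to $j+k[j]$. If $j+k[j]\le m$, it is released at $m$. If $j+k[j]>i$, it skips $i$. In the remaining case it visits $i$. □

**Lemma 5.** *For $i\in A\setminus\{1\}$ and $k'\in F$, the set $ds_i^{k'}(t_0)$ is diverse if and only if $f(k')=i$.*

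*Proof.* Let $t$ be uniform in $per_i(t_0)$ and put $R=ds_i^{k'}(t_0)$. Since $i\in A$, the copies of each repeated value lie either all in the level-$i$ pools or all in the large group.

*Step 1: approximating $R$.* For a level-$i$ sensor $\tau$, let $E_\tau$ be the event that all its slots hold $\sigma_i$. These events are disjoint, because the common pool has only two signals. Each has probability
$$\mu=\binom M2^{-s/2}\ge M^{-s}.$$
A value $\alpha_{i,k}$ that lies in a pool occurs at most twice in any box, and $s\ge4$. Hence a value from the level-$i$ pools fills a box only through some event $E_\tau$. This has two consequences.

- A table in $E_\tau$ without strays is a $\tau$-table.
- A table in no $E_\tau$ can fail stage 1 only if it has at least $s$ strays.

Let $\Sigma$ consist of $S_i(k')$ and the constant sensors of level $i$, and put $R^*=\bigcup_{\tau\in\Sigma}E_\tau$. Strays are independent of the events $E_\tau$. Lemma 4 and (2) therefore give
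$$\Pr[R\triangle R^*]\le2Q\mu\eta+\eta^s\le(2Q+M)\eta\mu,\qquad \Pr[R^*]\ge Q\mu.$$
Probabilities conditioned on $R$ and on $R^*$ differ by at most
$$\Pr[R\triangle R^*]/\Pr[R^*]\le M\eta<M^{-2}. \tag{4}$$

*Step 2: values far from the limit.* Condition on $R^*$. The groups other than the level-$i$ pools remain uniformly arranged, and there every value has probability at most $\max(1/b,1/M)$. In a level-$i$ pool, a fresh value has probability at most $1/(M-2)$. The signal has probability at most $1/Q+2/M$, because an individual is a slot of at most one sensor. All these bounds are at most $1/(2l)$.

*Step 3: values near the limit.* It remains to consider $\alpha_{i,k}$ in $G_{i,k}$, for those $k$ with $f(k)\ne i$. Put $x=|\Sigma\cap X_{i,k}|$ and $y=|\Sigma\setminus X_{i,k}|$.

Given $E_\tau$, a member of $G_{i,k}$ that is not a slot holds $\alpha_{i,k}$ with probability $h/(M-2)$ if $\tau\in X_{i,k}$, and $h/M$ otherwise. For a slot, the probability is no larger. The largest probability given $R^*$ is thus
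$$\frac1{x+y}\Big(\frac{xh}{M-2}+\frac{yh}{M}\Big)=\frac1l+\frac{M(x-y)+2y}{l(x+y)M(M-2)}. \tag{5}$$
The constant sensors contribute $1-|S_i(k)|$ to $x-y$. The probes contribute $|S_i(k')\cap S_i(k)|-|S_i(k')\setminus S_i(k)|$. Hence
$$x-y=1-|S_i(k)\triangle S_i(k')|.$$
By (1), this equals 1 if $k\sim_i k'$, and is at most $-1$ otherwise.

Now $2y<4Q<M/2$ and $l(x+y)<M/2$. So (5) exceeds $1/l+M^{-2}$ if $k\sim_i k'$, and is below $1/l-M^{-2}$ otherwise.

By (4), $R$ is not diverse exactly when some $k\in F$ satisfies $k\sim_i k'$ and $f(k)\ne i$. By (A3), this happens exactly when $f(k')\ne i$. □

*Proof of Theorem 1, part 2.* The table $t_0$ passes exactly the stages in $A$. If $1\in A$, every output is 1, in agreement with (A1). Otherwise, by Lemma 5, the table follows the $A$-walk of $k$ and is released at a stage $i\in A$ of that walk exactly when $f(k)=i$. By (A2), $out_k(t_0)=f(k)$. Finally, we apply Lemma 3 with fresh values on the new individuals. □

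### 4.4 Consequences

The first corollary is the exact form of [8, Theorem 4], whose statement needs to exclude equivalent vectors.

**Corollary 1.** *Equivalent vectors always have equal outputs. If $k$ and $k'$ have separation stage $i$, then whenever their outputs differ, both are at least $i$. Under one sorted sequence, both extreme pairs of outputs, $(i,n+1)$ and $(n+1,i)$, occur.*

*Proof.* The first two claims follow from Lemma 2. For the last, apply Theorem 1 with $F=\{k,k'\}$ and $A=\{i\}$. □

For $2\le j<n$, the truncated destination $\min(j+k[j],n+1)$ has $n+1-j$ possible values. So there are exactly $(n-1)!$ inequivalent algorithms, which confirms the approximate count in [8, Section 4.2.3].

**Corollary 2.** *There is a sorted sequence of $n$ partitions under which every subset of the $(n-1)!$ inequivalent algorithms is, for some table, exactly the set of algorithms that release anything.*

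*Proof.* Let $F$ contain one vector from each class. Every function $F\to\{n,n+1\}$ is admissible with $A=\{n\}$. □

In particular, running all the other algorithms and keeping the best result does not make any one algorithm redundant.

**Corollary 3.** *For $r\ge2$, there is a sorted sequence of $r^2+1$ partitions under which every ranking of the distances $1,\dots,r$ by utility, with or without ties, occurs on some table.*

*Proof.* Take $A=\{r+1,2r+1,\dots,r^2+1\}$. The $A$-walk of each distance contains all of $A$. No two of these distances are related by $\sim_i$ for $i\ge r+1$, as their jumps from stage 2 show. So every function into $A$ is admissible. □

Large tables cannot be avoided in Corollary 2. Up to renaming, there are at most $N^{N(n+1)+1}$ choices of a table and $n$ partitions on at most $N$ individuals, while $2^{(n-1)!}$ profiles must be realized. For fixed $l$, the number of individuals needed is therefore $2^{\Theta(n\log n)}$, with the upper bound given by Theorem 1.

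## 5 Data Utility on Random Tables

The tables of Section 4 are highly structured. We now show that the extreme gap of Corollary 1 can also be the typical outcome.

**Theorem 2.** *Let $k$ and $k'$ be inequivalent, with separation stage $i$, and let $0<\varepsilon<1$. Let $\pi$ be a distribution on a finite sensitive domain, with every probability positive and at most $\gamma=\varepsilon/(4l^2n)$. For every sufficiently large multiple $N$ of $n+1$, there is a sorted sequence of $n$ partitions of $N$ individuals such that*
$$\Pr[\,out_k(t)=i\ \text{ and }\ out_{k'}(t)=n+1\,]\ge1-\varepsilon$$
*when the values of $t$ are drawn independently from $\pi$.*

For uniform $\pi$, the conclusion holds for a fraction $1-\varepsilon$ of all tables. Since $k$ and $k'$ may be exchanged, averaging over $\pi$ gives no order on the algorithms that is valid for all sequences.

### 5.1 Four Partitions

We work on $N_0=N/(n+1)$ individuals and apply Lemma 3 at the end. Its hypothesis holds with probability tending to 1, because $\gamma n<1/l$.

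Take disjoint sets $C_1,\dots,C_r,D$ of $l$ individuals each, and fix $u\in D$. Call a set *rainbow* if its values are distinct. Let $\Phi$ be the event that $C_1,\dots,C_r$ are all rainbow. We fix $r$, independently of $N_0$, so that $\Pr_\pi[\Phi]\le\varepsilon/4$. Let $\Phi_1\subseteq\Phi$ be the event that $C_1\cup\{u\}$ is rainbow as well.

Table 3 defines four partitions. In each, the unlisted individuals form one large group. A group of size $l$ or $l+1$ causes a failure exactly when it is not rainbow.

| Partition | Small groups | A regular table passes |
|---|---|---|
| $\Pi_1$ | $C_1\cup\{u\},\ C_2,\dots,C_r$ | iff $\Phi_1$ holds |
| $\Pi_2$ | $C_1,\dots,C_r$ | iff $\Phi$ holds |
| $\Pi_3$ | $D$ | iff $D$ is rainbow |
| $\Pi_4$ | none | always |

*Table 3: The Partitions Used for Random Tables*

Here a table is *regular* if every relative frequency is within $N_0^{-1/3}$ of its probability, and the counts of any two values differ by more than $lr$. By the central limit theorem, a random table is regular with probability tending to 1. Rearranging a table preserves regularity.

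For large $N_0$, the following facts hold for all regular tables. Every value occurs more than $lr$ times in the large group, with relative frequency at most $2\gamma$. This justifies the last column of Table 3. Moreover, $\Phi$ has probability at most $1/2$ in a permutation set under $\Pi_3$ or $\Pi_4$, since this probability converges uniformly to $\Pr_\pi[\Phi]$.

**Lemma 6.** *For large $N_0$, let $X$ be the permutation set of a regular table under a partition that it passes.*

- *(a) Under $\Pi_2$, the set $X\setminus\Phi_1$ is not diverse.*
- *(b) Under $\Pi_3$, the set $X\setminus\Phi_1$ is not diverse, but $X\setminus\Phi$ is.*
- *(c) Under $\Pi_4$, the set $X\setminus\Phi_1$ is diverse.*

*Proof.* Let $t$ be uniform in $X$.

(a) In $X\setminus\Phi_1$, the individual $u$ holds one of the $l$ values of $C_1$, with probabilities proportional to their counts in the large group. These counts are distinct, so one probability exceeds $1/l$.

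(b) The individual $u$ holds one of the $l$ values of $D$. For each such value $v$,
$$\Pr[t(u)=v,\ \neg\Phi_1]=\tfrac1l\big(1-\Pr[\Phi]+\Pr[\Phi,\ v\in t(C_1)]\big).$$
Let $v$ and $v'$ be two of these values, with $v$ the more frequent, and fix $w\in C_1$. Let $\Psi$ be the event that $C_1\setminus\{w\},C_2,\dots,C_r$ are rainbow and that $C_1\setminus\{w\}$ holds neither $v$ nor $v'$. The domain has more than $l$ values, so $\Pr[\Psi]>0$. By symmetry within $C_1$,
$$\Pr[\Phi,\ v\in t(C_1)]-\Pr[\Phi,\ v'\in t(C_1)]=l\big(\Pr[\Psi,\ t(w)=v]-\Pr[\Psi,\ t(w)=v']\big).$$
After we reveal the $lr-1$ values that determine $\Psi$, more copies of $v$ than of $v'$ remain. So this difference is positive. The distribution of $t(u)$ in $X\setminus\Phi_1$ is therefore not uniform, and one probability exceeds $1/l$.

In contrast, $\Phi$ is independent of the arrangement of $D$, which remains uniform in $X\setminus\Phi$. In the large group, conditioning on $\neg\Phi$ leaves every probability at most $4\gamma\le1/l$.

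(c) The event $\neg\Phi_1$ has probability at least $1/2$, so the same bound $4\gamma$ applies to every individual. □

### 5.2 Separating the Two Algorithms

*Proof of Theorem 2.* By the minimality of $i$, there is a stage $j\in[2,i-1]$ from which one vector jumps exactly to $i$ and the other jumps beyond $i$. At every stage other than $1$, $j$ and $i$, we use the partition into singletons, which every table fails.

The set $D$ is rainbow except with probability at most $\binom l2\gamma\le\varepsilon/4$. Thus, for large $N$, with probability at least $1-\varepsilon$, the table $t$ is regular, lies outside $\Phi$, has $D$ rainbow, and satisfies the hypothesis of Lemma 3. Fix such a table.

First, suppose that $k$ jumps exactly to $i$. We use $\Pi_1,\Pi_3,\Pi_4$ at stages $1,j,i$. The regular visitors of $j$ are the regular tables outside $\Phi_1$. By Lemma 6(b), those that pass there, including $t$, are rejected. Under $k$, they all visit $i$, as do those that fail at $j$. So $t$ is released at $i$ by Lemma 6(c). Under $k'$, the table $t$ jumps beyond $i$ and is never released.

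Second, suppose that $k$ jumps beyond $i$. We use $\Pi_1,\Pi_2,\Pi_3$ at stages $1,j,i$. Under both vectors, $t$ fails stages 1 and $j$, and then visits and passes $i$. Under $k$, the regular visitors of $i$ are those outside $\Phi$. Under $k'$, they are those outside $\Phi_1$, by Lemma 6(a). By Lemma 6(b), $k$ releases $t$ at stage $i$. The vector $k'$ rejects it there, and every later stage fails. □

## 6 Computational Complexity of the Comparison

Since the algorithms cannot be ranked in advance, a publisher may wish to compare them on the table at hand. In this section, the input is a table together with an explicit list of partitions.

**Theorem 3.** *Fix $l\ge2$ and distances $1\le d<d'$. The following problems are PSPACE-complete, even for sorted sequences:*

1. *deciding whether the algorithm with distance $d$ releases anything;*
2. *deciding whether $out_d(t)<out_{d'}(t)$.*

For ratio-based privacy properties, the algorithm $a_{safe}$ of [8] has the same output as distance 1 [8, Corollary 1]. So part 1 covers that algorithm too.

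### 6.1 The Reduction

We reduce from the truth of formulas
$$\exists x_m\forall x_{m-1}\cdots\exists x_2\forall x_1\ \psi,$$
where $\psi$ is a disjunction of terms, each on three distinct variables. This problem is PSPACE-complete: it is obtained from quantified 3-SAT [10, 4] by complementing and adding dummy variables. Put $V_0=\psi$ and
$$V_r(x_{r+1},\dots,x_m)=\exists x_r\ \neg V_{r-1}(x_r,\dots,x_m).$$
Since $m$ is even, $V_m$ is the given formula.

The notation below is independent of Section 4, and constants in $O(\cdot)$ depend only on $l$. Let $z$ be $m+1$ plus the number of terms. Let $c=\lambda z$, where $\lambda$ is a sufficiently large integer depending on $l$. Put $\delta'=((l-1)/c)^3$, and let $M\ge2l$ be the least integer with
$$\delta:=\binom{2l-1}2\Big/\binom M2\le2\delta'.$$
For large $\lambda$ we have $c\le M=O(c^{3/2})$. Minimality gives $\delta>2\delta'(M-2)/M$, so $\delta/2\le\delta'\le2\delta/3$.

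The table $t_0$ has the following disjoint parts. All unspecified values are fresh.

- For $0\le r\le m$, a pool $G_r$ of $M$ individuals holds two copies of a value $\sigma_r$. We fix a box $B_r\subset G_r$ of size $2l-1$. Both copies of $\sigma_m$ lie in $B_m$.
- Each variable $x_a$ has two cells $C_{a,0}$ and $C_{a,1}$ of size $c$. Together they hold one copy of a value $\omega$, which is the same for all variables.
- A further set $Z$ has $c$ individuals.

For the terms $\theta$, choose disjoint boxes $D_\theta$ of size $3l-1$. The box $D_\theta$ takes $l-1$ members from each of the three cells corresponding to the values that satisfy $\theta$, and two members from $Z$.

The sequence is $P^*,P^0,P^1,\dots,P^m$.

- In $P^r$, the pool $G_j$ is a group for $j\le r$, and is split into $B_j$ and $G_j\setminus B_j$ for $j>r$. The two cells of $x_a$ form one group for $a\le r$, and two groups for $a>r$. The set $Z$ is a group.
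- In $P^*$, every pool is split and every $D_\theta$ is a group. The remaining individuals form one group.

Let $\Omega$ be the permutation set of $t_0$ under $P^m$. Each $P^r$ refines $P^m$, so permutation sets of tables in $\Omega$ under $P^r$ stay in $\Omega$. A table in $\Omega$ assigns to $x_a$ the index of the cell that holds $\omega$.

Let $E_j$ be the event that $B_j$ holds both copies of $\sigma_j$. Let $T_\theta$ be the event that $D_\theta$ holds three copies of $\omega$. A table in $\Omega$ fails $P^*$ exactly when some $E_j$ or $T_\theta$ occurs. It fails $P^r$ exactly when some $E_j$ with $j>r$ occurs.

**Lemma 7.** *Under distance 1, if $t\in\Omega$ passes $P^r$, then its disclosure set there is diverse if and only if $V_r$ is true for the assignment given by $t$.*

*Proof.* Let $t'$ be uniform in the permutation set of $t$ under $P^r$, and let $R$ be the disclosure set. Consider the list of events consisting of $E_0,\dots,E_r$ and all $T_\theta$. It has at most $z$ members, and their union contains $R$. Each listed $E_j$ has probability $\delta$, and each $T_\theta$ has probability at most $\delta'$. Tables in $E_r$ fail all earlier partitions, so $E_r\subseteq R$.

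If $R=E_r$, then a member of $B_r$ holds $\sigma_r$ with probability $2/(2l-1)>1/l$, so $R$ is not diverse. In the other direction, we claim that
$$\Pr[R\setminus E_r]\ge\delta(1-\delta)/2\quad\Longrightarrow\quad R\text{ is diverse}. \tag{6}$$

The boxes $B_j$ with $j>r$ are groups of $P^r$ that cause no failure. By Lemma 1(b), they remain uniformly arranged in $R$, so they cause no violation. Let $u$ be any other individual and $v$ any value. Then
$$\Pr[t'(u)=v\mid R]\le\sum_{E\text{ listed}}\Pr[t'(u)=v,\ E\mid R].$$
Call $E_j$ *critical* if $u\in B_j$ and $v=\sigma_j$. Call $T_\theta$ critical if $u\in D_\theta\setminus Z$ and $v=\omega$. At most one event is critical.

Given a noncritical event, $t'(u)=v$ has probability $O(1/c)$. Indeed, the group of $u$ has at least $c-2l$ members and at most two copies of $v$, which suffices if the event does not involve this group. If it does, either $v$ is fresh, and fresh values remain exchangeable, or $u$ cannot hold $v$. Since $\Pr[R]\ge\delta$, the noncritical terms total $O(z/c)=O(1/\lambda)$.

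By Lemma 1(b), a critical term equals $\frac2{2l-1}\Pr[E_j\mid R]$ or $\frac1{l-1}\Pr[T_\theta\mid R]$. Every listed event $E\ne E_r$ is independent of $E_r$, so
$$\Pr[R]\ge\delta+\Pr[E\cap R]-\delta^2.$$
This gives $\Pr[E_j\mid R]\le1/2+O(\delta)$ for $j<r$, and $\Pr[T_\theta\mid R]\le2/5+O(\delta)$. The hypothesis of (6) gives $\Pr[E_r\mid R]\le2/3+O(\delta)$. In every case,
$$\Pr[t'(u)=v\mid R]\le\frac8{9l}+O(1/\lambda)<\frac1l,$$
which proves (6).

We now use induction on $r$. Let $r=0$. If $\psi$ is false, no $T_\theta$ can occur, and $R=E_0$. If a term $\theta$ is true, then $R\setminus E_0$ contains $T_\theta\setminus E_0$, which has probability $\delta'(1-\delta)$. So (6) applies.

Let $r\ge1$. Every table of the permutation set outside $E_r$ passes $P^{r-1}$. If $V_r$ is false, then $V_{r-1}$ is true for both values of $x_r$. By induction, all these tables are released at or before $P^{r-1}$, so $R=E_r$.

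If $V_r$ is true, some value of $x_r$ makes $V_{r-1}$ false. The tables in $E_{r-1}\setminus E_r$ with this value visit $P^{r-1}$, are rejected there, and visit $P^r$. They have probability $\delta(1-\delta)/2$, so (6) applies. □

### 6.2 Completeness

*Proof of Theorem 3.* The table $t_0$ lies in $E_m$, so it fails every partition before $P^m$ and passes $P^m$. By Lemma 7, distance 1 releases it exactly when the formula is true.

Insert copies of the partition into singletons so that consecutive original partitions are $d'$ stages apart, except that $P^{m-1}$ and $P^m$ are $d$ stages apart. Distance $d$ never skips an original partition. It therefore releases $t_0$ exactly when the formula is true.

Distance $d'$ skips no original partition up to $P^{m-1}$. Every table of $\Omega\setminus E_m$ passes $P^{m-1}$, so it is either released by then or jumps beyond $P^m$. The last disclosure set of $t_0$ is thus $E_m$, and nothing is released. The construction takes polynomial time, and Lemma 3 makes it sorted. This proves hardness for both problems.

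For membership, let there be $N$ individuals. To decide whether a table visits stage $i$, we follow its run. When the run needs a disclosure set at a stage $j<i$, we enumerate the permutation set one table at a time. We decide recursively which of its tables visit $j$, and count the occurrences of each pair $(u,v)$ among them. Each call stores a constant number of tables and stage indices, and $O(N^2)$ counters of $O(N\log N)$ bits. The recursion has depth at most $n$, so the space is polynomial. □

Thus polynomial storage suffices in place of the exponential storage in [8]. Polynomial time is impossible for every fixed distance, unless P = PSPACE. Exponential-time recursion of this kind is also what simulatable auditing [5] avoids in the query setting, by making refusals independent of the undisclosed data.

## 7 Conclusion

For l-diversity with arbitrary partitions, we have determined every way in which the k-jump algorithms can differ on a single table. We have also shown that, for a suitable sequence, the largest gap between two algorithms is typical for independent values drawn from a sufficiently spread distribution. Comparing two fixed distances on a given input is PSPACE-complete.

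Our sequences are designed for the proofs, and we make no claim about a fixed taxonomy used in practice. Two questions remain open. The first is which profiles occur when each partition must coarsen the previous one. The second is whether every admissible profile can be made to occur on almost all tables.
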